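# The Price of a Sparse Adjacency Graph in Stochastic Graph Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic graph partition sampler of Barbu and Zhu, also known as Swendsen-Wang cuts, the user chooses the adjacency graph. We determine the worst-case cost of limiting that graph to $M$ edges. Suppose a sampler on $N$ vertices has edge probabilities that sum to at most $S$, where $N\le S\le M/8$ and $M\le cN^2$ for a small constant $c$. After adding one auxiliary vertex, we construct a graph with at most $M$ edges that multiplies the relaxation time by at most $\exp(O(N\sqrt{S/M}))$, for all posteriors at once. This is optimal up to the constant in the exponent. On an explicit four-label posterior with hard constraints, the original sampler relaxes in polynomial time, while every graph with $M$ edges, under every choice of edge probabilities, needs time $\exp(\Omega(N\sqrt{S/M}))$. If the graph may be redrawn at each step, independently of the state, the factor drops to $N^{O(1)}\exp(O(NS/M))$. For $S=N$ this second exponent is optimal up to a logarithmic factor, already for Ising ferromagnets with no external field.

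**Keywords:** graph partition, Swendsen-Wang cuts, relaxation time, sparsification, network reliability, lower bounds.

## 1 Introduction

The Swendsen-Wang (SW) algorithm [18] grows random clusters on the interaction graph of a Potts model, with edge probabilities dictated by the couplings. Niedermayer [16] and Higdon [14] allowed other probabilities. Barbu and Zhu [4] separated the proposal from the model altogether. Their stochastic graph partition (SGP) algorithm accepts any posterior, any adjacency graph and any edge probabilities $q_e$, and restores detailed balance with a ratio of two cut weights.

The graph thus becomes a design choice. Barbu and Zhu note that it trades computation against robustness. In their curve grouping experiment they begin with a complete graph and discard the edges with $q_e<0.01$, on the assumption that little is lost. One might expect careful pruning to be safe always, since the acceptance ratio sees the graph only through cuts, and cuts can be approximated with a nearly linear number of edges [5, 6].

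We show that pruning can be exponentially costly, and we find the rate at which edges are exchanged for speed. Let the given sampler have $\sum_e q_e\le S$, and let $N\le S\le M/8$ and $M\le cN^2$. The sparse sampler may use one auxiliary vertex that carries no data. Our results are the following.

1. There is a graph with at most $M$ edges whose slow-down is at most $\exp(O(N\sqrt{S/M}))$ for every posterior. If a new graph is drawn at each step, the slow-down is at most $N^{O(1)}\exp(O(NS/M))$ (Theorem 1).

2. The first exponent is optimal up to a constant factor throughout this range, for an explicit four-label posterior with hard constraints (Theorem 2). For $S=N$, even the best graph with $cN^2$ edges turns polynomial time into $\exp(\Omega(\sqrt N))$.

3. For $S=N$, the second exponent is optimal up to a factor $O(\log(eN^2/M))$, for a suitable zero-field Ising ferromagnet (Theorem 3). In the worst case, a polynomial slow-down with redrawn graphs therefore takes $N^2/\log N$ edges per step, up to a factor $O(\log\log N)$.

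The lower bounds allow new edges, vertices of arbitrary degree, and probabilities chosen with full knowledge of the posterior.

A heuristic explains the two exponents. Take $S=N$ and $d=M/N$. With $d$ edges per vertex, the weight from a vertex to a large cluster is wrong by about $d^{-1/2}$. On a fixed graph some state aligns these errors, at a total cost of $N/\sqrt d$. On a fresh graph only their variances add up, to $N/d$.

Our results differ from three lines of earlier work.

First, the slow mixing theorems for SW [7, 11, 12] concern the standard probabilities on the model's own graph, and they rely on first-order phase transitions. For zero-field Ising ferromagnets, standard SW always mixes in polynomial time [13]. Theorem 3 shows that this guarantee is lost under an edge budget, however the edges are spent.

Secondly, cut sparsifiers [5, 6] and their additive variants [3] control cut weights. An SGP move also depends on the probability that the moved set is connected, which is often exponentially small. We control this probability for all induced subgraphs simultaneously. Reliability after sparsification has been studied experimentally in [17]. The lower bounds for cut sparsifiers [1, 2, 8] do not apply to our problem, because a fast sampler need not approximate the original graph. We do borrow two ideas from them: the $d^{-1/2}$ fluctuation across a random bipartition [1], and the use of disjoint random bipartite blocks [2].

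Thirdly, Zhang, Cooper and De Sa [19] prove a trade-off between batch size and spectral gap for exact minibatch Metropolis-Hastings. Their upper bound is the closest analogue of our bound for redrawn graphs. Their lower bound fixes the proposal and counts evaluations of the target. Here the target can be evaluated for free, and the bounds cover all sparse SGP proposals.

Section 2 formulates the problem and Section 3 recalls the cancellation behind SGP. Section 4 constructs the sparse graphs. Sections 5 and 6 prove the lower bounds, and Section 7 discusses their scope.

## 2 Formulation of the edge budget problem

### 2.1 States and moves

Let $|V|=N\ge2$. A *state* is either a labeling of $V$ with $L\le N$ labels or a partition of $V$ into any number of parts. In both cases we speak of *classes*. The posterior $p$ may have zeros, and the chain lives on its support.

A *move* $\mu$ from state $A$ to state $B$ splits a class of $A$ as $X\cup C$, with $C\ne\emptyset$, and transfers $C$ to another class $Y$, which may be empty. Its reverse is $\bar\mu$.

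Each pair $e$ of vertices has a probability $q_e\in[0,1)$ and a *weight* $\lambda_e=-\log(1-q_e)$. The *edges* are the pairs of positive weight. For disjoint sets, $\lambda(C,X)$ is the total weight between them. One step of the algorithm of [4] is as follows.

**The SGP step**

1. Open each edge inside a class independently, with probability $q_e$.
2. Select an open component $C$, by a rule that depends only on the list of components.
3. Propose a move $\mu$ of $C$, with a probability $r(\mu)$ that may depend on $A$ and $C$.
4. Accept with probability
$$\min\left\{1,\ \frac{p(B)\,e^{-\lambda(C,Y)}\,r(\bar\mu)}{p(A)\,e^{-\lambda(C,X)}\,r(\mu)}\right\}.$$

This covers SGP-1, SGP-2 and the rejection-free SGP-3 of [4]. We call the sampler *plain* if it selects a uniform component, or the component of a uniform vertex, and proposes a uniform destination.

Let $\mathrm{flow}(\mu)$ be the stationary probability of performing $\mu$ in one step. The *relaxation time* is
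$$\tau=\sup_f\frac{\mathrm{Var}_p f}{\mathcal E(f)},\qquad \mathcal E(f)=\frac12\sum_\mu \mathrm{flow}(\mu)\,(f(A)-f(B))^2 .$$
We always have $\tau\ge1/2$, and the mixing time is at least $(\tau-1)\log2$ [15].

### 2.2 Samplers with $M$ edges

A set that is disconnected in the adjacency graph can never be moved. To let a sparse graph connect arbitrary sets, we allow one *blank* vertex $*$. In the extended posterior, $V$ has law $p$, and $*$ takes a uniformly random position. For labelings, a position is a label. For partitions, it is an existing part or a new one. There are at most $N+1$ positions.

A *fixed $M$-edge sampler* is an SGP sampler on $V$ or on $V\cup\{*\}$ with at most $M$ edges. A *redrawn $M$-edge sampler* draws such a sampler afresh at each step, from a distribution that does not depend on the state or on time. Its flows are the averages of the flows of the fixed samplers, so it is reversible.

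## 3 Background: the flow through a cluster move

Let $R_\lambda(C)$ be the probability that the open edges inside $C$ connect $C$. Define
$$F(\mu)=p(A)\,R_\lambda(C)\,e^{-\lambda(C,X)},\qquad Q_\lambda(\mu)=\min\{F(\mu),F(\bar\mu)\}.$$
Thus $F(\mu)$ is the probability that the state is $A$ and that $C$ is an open component. The following lemma restates the cancellation found in [4].

**Lemma 1.** *Every SGP sampler has $\mathrm{flow}(\mu)\le Q_\lambda(\mu)$. A plain sampler on $N$ vertices has $\mathrm{flow}(\mu)\ge Q_\lambda(\mu)/(N(N+1))$.*

*Proof.* Given that $C$ is a component, the other components have the same law in $A$ and in $B$. So $C$ is selected with the same conditional probability $a$ in both states, and
$$\mathrm{flow}(\mu)=a\min\{F(\mu)r(\mu),\,F(\bar\mu)r(\bar\mu)\}.$$
For a plain sampler, $a\ge1/N$ and $r\ge1/(N+1)$. ∎

We write $\mathcal D(f)$ for $\mathcal E(f)$ with $Q_\lambda$ in place of the flow. Taking $f$ to be the indicator of a set $\mathcal A$ of states gives
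$$\tau\ \ge\ \frac{p(\mathcal A)(1-p(\mathcal A))}{\sum_{\mu\text{ leaving }\mathcal A}Q_\lambda(\mu)}.\tag{1}$$
For a redrawn sampler, the denominator is averaged over $\lambda$.

## 4 Thinning the adjacency graph by random sampling

Let $\sum_eq_e\le S$, where $N\le S\le M/8$ and $M\le N^2$. Put $\theta=8S/M\in[8/N,1]$, and fix a parameter $s\ge1$.

**The thinning procedure**

1. Independently for each pair $e$ in $V$, let $w_e$ be the sum of a Poisson$(\lambda_e/\theta)$ number of independent exponential variables of mean $\theta$.
2. Put $w_{u*}=(2s+3)\theta$ for every $u\in V$.
3. Output the weights $\lambda'=w/(1+s\theta)$.

A pair in $V$ survives with probability $1-(1-q_e)^{1/\theta}\le q_e/\theta$. The expected number of survivors is at most $M/8$, and there are $N\le M/8$ edges at $*$. So with probability at least $3/4$, the output has at most $M$ edges.

**Theorem 1.** *Under the assumptions above, there are plain $M$-edge samplers on $V\cup\{*\}$, constructed from $q$ alone, with the following properties. For every posterior, if an SGP sampler with probabilities $q$ has relaxation time $\tau$, then*

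*(a) the fixed sampler has relaxation time at most $\exp(O(N\sqrt{S/M}))\,\tau$;*

*(b) the redrawn sampler has relaxation time at most $N^{O(1)}\exp(O(NS/M))\,\tau$.*

The main point is that the light edges at $*$ compensate for the damage that sampling does to connectivity. We first count bridges.

Fix a nonempty $C\subseteq V$. Let $w$ be weights on $C\cup\{*\}$ with $R(w):=R_w(C\cup\{*\})>0$. For $u\in C$ and another vertex $v\in C\cup\{*\}$, define
$$\rho_{uv}=\frac{\Pr(\text{exactly two components, one containing } u,\text{ the other containing } v\text{ and } *)}{R(w)} .$$
Put $\rho_e=\rho_{uv}+\rho_{vu}$ for $e=\{u,v\}\subseteq C$, and $\rho_e=\rho_{u*}$ for $e=\{u,*\}$.

**Lemma 2.** *We have $\partial R/\partial w_e=R\rho_e$ and $\partial^2R/\partial w_e^2=-R\rho_e$. Moreover,*
$$\sum_e w_e\rho_e\le N,\qquad \sum_{e\subseteq C}w_e\rho_e^2\le2\sum_{u\in C}\rho_{u*}.\tag{2}$$

*Proof.* Increasing $w_e$ by $t$ adds an independent parallel edge that is open with probability $1-e^{-t}$. This multiplies $R$ by $1+(1-e^{-t})\rho_e$, which gives the derivatives.

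Realize the open graph as a multigraph with Poisson$(w_e)$ copies of each pair. A Poisson variable $J$ of mean $w$ satisfies $\mathbb E[Jg(J-1)]=w\,\mathbb Eg(J)$. Hence $w_{uv}R\rho_{uv}$ is the probability that the multigraph is connected and that $uv$ is a bridge separating $u$ from $*$. Such a bridge is the first edge of every simple path from $u$ to $*$, so each $u$ has at most one. Therefore
$$\sum_v w_{uv}\rho_{uv}\le1 .$$
Summing over $u$ gives the first inequality in (2). For the second, use $\rho_e^2\le2\rho_{uv}^2+2\rho_{vu}^2$ and $\rho_{uv}\le\rho_{u*}$. ∎

**Lemma 3.** *Let $y>0$ and $K=5s\theta N+y/s$. For disjoint $C,X\subseteq V$ with $C\neq\emptyset$, each of the following fails with probability at most $e^{-y}$:*
$$R_{\lambda'}(C\cup\{*\})\ge e^{-K}R_\lambda(C)/N,\tag{3}$$
$$\lambda'(C\cup\{*\},X)\le\lambda(C,X)+K.\tag{4}$$

*Proof.* For a pair $e$ in $V$ and $a<1/\theta$,
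$$\mathbb E\,e^{aw_e}=\exp\big(\lambda_ea/(1-a\theta)\big).\tag{5}$$
Taking $a=s/(1+s\theta)$ gives $\mathbb Ee^{s\lambda'_e}=e^{s\lambda_e}$. The edges at $*$ have total weight at most $5s\theta N$. Independence and Markov's inequality now give (4).

For (3), we pass continuously from $\lambda$ to $w$. For $e\subseteq C$, run independent Feller diffusions [9],
$$dw_e(t)=\sqrt{2\theta w_e(t)}\,dB_e(t),\qquad w_e(0)=\lambda_e .$$
Their Laplace transforms are $\mathbb Ee^{-aw_e(t)}=\exp(-\lambda_ea/(1+a\theta t))$, so $w_e(1)$ has the law (5). Let $w_{u*}(t)=\theta+2(s+1)\theta t$.

By Itô's formula and Lemma 2, the drift of $R(w(t))^{-s}$ is
$$R^{-s}\Big[\theta\sum_{e\subseteq C}w_e\big(s(s+1)\rho_e^2+s\rho_e\big)-2s(s+1)\theta\sum_{u\in C}\rho_{u*}\Big]\ \le\ s\theta N\,R^{-s}.$$
The function $R$ is a polynomial in the variables $e^{-w_e}$, and it is at least $(1-e^{-\theta})^N$ along the path. So $R^{-s}$ has bounded derivatives and the stochastic integral is a martingale. By Gronwall's inequality,
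$$\mathbb E\,R(w(1))^{-s}\le e^{s\theta N}R(w(0))^{-s}.$$

At the start, $R(w(0))\ge(1-e^{-\theta})R_\lambda(C)\ge R_\lambda(C)/N$. For the final rescaling, (2) gives $d\log R(aw)/d\log a\le N$, so $R(\lambda')\ge e^{-s\theta N}R(w(1))$. Altogether,
$$\mathbb E\left[\left(\frac{R_\lambda(C)}{N\,R(\lambda')}\right)^s\right]\le e^{2s^2\theta N},$$
and Markov's inequality gives (3). ∎

*Proof of Theorem 1.* For a move $\mu$, let $\mu^+$ be the move that carries $*$ along with $C$. If (3) holds, and (4) holds for both $X$ and $Y$, then
$$Q_{\lambda'}(\mu^+)\ge\frac{e^{-2K}}{N(N+1)}\,Q_\lambda(\mu).\tag{6}$$

For (a), take $s=\theta^{-1/2}$ and $y=2N$, so that $K=7N\sqrt\theta$. Since $(2^N+3^N)e^{-2N}<1/4$, with probability at least $1/2$ the output has at most $M$ edges and satisfies (3) and (4) for all $C$ and $X$. Fix such an output.

For (b), take $s=1$ and $y=3$, so that $K=5\theta N+3$. At each step, draw an output conditioned on having at most $M$ edges. For each $\mu$, inequality (6) then holds with probability at least $3/4-3e^{-3}>1/2$.

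In both cases the total weight at $*$ is at most $K$. By Lemma 1, there is a $\Gamma=N^{O(1)}e^{2K}$ such that the new flow through $\mu^+$ is at least $\mathrm{flow}(\mu)/\Gamma$, and the new flow between any two positions of $*$ over a state $A$ is at least $p(A)/\Gamma$.

Let $\mathcal E'$ be the new Dirichlet form, and let $f$ be a function of the extended state. Write $\bar f(A)$ for its average over the positions of $*$, and $\omega(A)$ for its maximum minus its minimum over them. The second flow bound gives $\sum_Ap(A)\omega(A)^2\le\Gamma\mathcal E'(f)$. If $\mu^+$ goes from $A^+$ to $B^+$, then
$$(\bar f(A)-\bar f(B))^2\le3\omega(A)^2+3(f(A^+)-f(B^+))^2+3\omega(B)^2 .$$
The flows out of $A$ sum to at most $p(A)$, so $\mathcal E(\bar f)\le6\Gamma\mathcal E'(f)$. Hence
$$\mathrm{Var}\,f\le\sum_Ap(A)\omega(A)^2+\tau\,\mathcal E(\bar f)\le8\tau\Gamma\,\mathcal E'(f).$$
In (a), the polynomial factor is absorbed because $N\sqrt{S/M}\ge\sqrt N$. ∎

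## 5 A matching lower bound for fixed graphs

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all large $N$ and all $N\le S\le cN^2$. There is an explicit posterior with four labels and hard constraints on which*

*(a) a plain sampler with $\sum_eq_e\le S$ has relaxation time $O(N^5)$;*

*(b) for every $M$ with $S\le M\le cN^2$, every fixed $M$-edge sampler has relaxation time at least $\exp(cN\sqrt{S/M})$.*

### 5.1 The posterior

Put $n=\lfloor N/8\rfloor$ and $m=2\lceil n^2/S\rceil$. For small $c$ we have $S\le n^2$, so
$$2n^2/S\le m\le4n^2/S\le n/2 .$$
The vertices are an *anchor* $o$, a set $U$ of $n$ *sensors*, one *twin* for each sensor, and a set $W$ of $n$ *controls*. The remaining vertices, at least $N/2$ of them, form a *register*. A labeling $x$ is *admissible* if it obeys three rules.

1. The anchor has label 1 or 2. Each control and each twin either has label 3, or has label $x_o$ and is called *active*. At most $m$ controls are active.
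2. Each sensor has label 1, 2 or 3. If its twin is active, it has label $x_o$.
3. Register vertices have label 3 or 4. If $x_o=1$, the register holds a fixed injective encoding of the sizes of classes 1 and 2.

Let $h(x)\in[0,1]$ be the number of active controls divided by $m$. Let $\nu(x)$ be the number of sensors with label $3-x_o$. On admissible labelings, set
$$p(x)\propto\exp\big(-N\,|\{v:x_v\ne3\}|-h(x)\nu(x)\big),$$
and set $p(x)=0$ elsewhere.

An admissible state with $x_o=1$ is a *trap*. Its *core* consists of the anchor, the active controls, and the active twins together with their sensors. Let $T$ be the set of its other sensors with label 1, and $Y$ the set of its sensors with label 2.

**Observation.** *The moves from a trap $A$ to another admissible state $B$ are exactly those that give label 2 to the core and to a subset $C'\subseteq T$. For these moves, $X=T\setminus C'$ and*
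$$p(B)/p(A)=e^{h|Y|-h|X|}.\tag{7}$$

Indeed, consider a move that leaves the anchor in place. If it involves label 4, it changes the register but not the sizes of classes 1 and 2. Otherwise it changes one of these sizes but not the register. Both cases violate rule 3. So the anchor must move to label 2, and rules 1 and 2 force the core to follow.

### 5.2 The dense sampler is fast

*Proof of Theorem 2(a).* Give weight $\log n$ to the edges from the anchor to each control and twin, and from each twin to its sensor. Give weight $1/m$ to every sensor-control pair. Then $\sum_eq_e\le3n+n^2/m\le S$.

Let the *root* be the state in which $x_o=2$ and all other labels are 3. Subtract a constant so that $f(\text{root})=0$.

Every other state $B$ with $x_o=2$ has a *parent*, obtained by changing one label to 3. We choose a twin if possible, otherwise a sensor, and otherwise a control or register vertex. Then $p(\text{parent})\ge e^Np(B)$. The chosen vertex has weight at most $2\log n$ to its own class, and at most $N$ in total. So this move has $Q_\lambda\ge p(B)/n^2$.

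A state has at most $3N$ children, so $B$ and its descendants have total mass at most $2p(B)$. Paths to the root have length at most $N$. Cauchy-Schwarz along these paths gives
$$\sum_{B:\,x_o=2}p(B)f(B)^2\le2Nn^2\,\mathcal D(f).$$

For a move out of a trap, $\lambda(C,X)=h|X|$ and $\lambda(C,Y)=h|Y|$. By (7), $F(\mu)=F(\bar\mu)$. The component of the anchor contains the core with probability at least $(1-1/n)^{3n}\ge1/64$. So the values $Q_\lambda(\mu)$ out of a trap $A$ sum to at least $p(A)/64$. Those from all traps into a given state $B$ sum to at most $p(B)$, since the anchor lies in only one component. Therefore
$$\sum_{A\text{ a trap}}p(A)f(A)^2\le128\,\mathcal D(f)+128\sum_{B:\,x_o=2}p(B)f(B)^2 .$$
Thus $\mathrm{Var}\,f=O(N^3)\,\mathcal D(f)$, and Lemma 1 finishes the proof. ∎

### 5.3 Every sparse sampler is slow

*Proof of Theorem 2(b).* Now let $\lambda$ be the weights of any fixed $M$-edge sampler. If it has no blank vertex, put $\lambda_{u*}=0$. Let $K=\log(8\tau)\ge1$. The idea is that escaping every trap forces the weight from each sensor to the core to track $h$, and a sparse graph cannot track it accurately.

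For a trap $A$ and $k\in\{0,1\}$, define
$$G_k=\sum_{C'\subseteq T}R_\lambda(C)\exp\big(h|Y|-h|T\setminus C'|-\lambda(C,Y)\big).$$
Here $C$ is the union of the core and $C'$, with $*$ added when $k=1$.

Let $\mathcal A$ consist of $A$ with all labels of $*$. By the Observation and the bound $Q_\lambda(\mu)\le F(\bar\mu)$, the denominator of (1) is at most $p(A)(G_0+G_1)$. Also $p(A)\le1/2$, since exchanging labels 1 and 2 gives an equally likely state. Hence
$$\max(G_0,G_1)\ge e^{-K}\quad\text{for every trap.}\tag{8}$$

**Step 1: there is little weight among the sensors.** Given $U_1\subseteq U$, activate the twins of $U_1$ and nothing else, and give label 2 to $U\setminus U_1$. Then $G_k\le e^{-\lambda(U_1,U\setminus U_1)}$. By (8), every cut of $U$ has weight at most $K$. Averaging over $U_1$ shows that the total weight inside $U$ is at most $2K$.

**Step 2: the sensors must track $h$.** From now on no twin is active. Fix the set $Z$ of active controls, so that $h=|Z|/m$. Any disjoint $T,Y\subseteq U$ then define a trap. Put
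$$a_u^k=\lambda(u,Z\cup\{o\})+k\lambda_{u*},\qquad \varphi_u^k=1-e^{h-a_u^k}\in[1-e,1).$$

Open the edges inside $U$ with their probabilities, and let $O$ be the set of endpoints of the open ones. If $C$ is connected, each $u\in C'\setminus O$ has an open edge to $C\setminus U$. So
$$R_\lambda(C)\le\mathbb E\prod_{u\in C'\setminus O}(1-e^{-a_u^k}).$$
Also $\lambda(C,Y)\ge\sum_{u\in Y}a_u^k$.

On summing over $C'$, a sensor in $T\setminus O$ contributes the factor $e^{-h}+1-e^{-a_u^k}=1+e^{-h}\varphi_u^k$. A sensor in $T\cap O$ contributes $e^{-h}+1$, which is at most $1+e$ times as much. Since $(1+e)^2<14$, Step 1 gives $\mathbb E(1+e)^{|O|}\le e^{26K}$. Thus
$$G_k\le e^{26K}\prod_{u\in T}(1+e^{-h}\varphi_u^k)\prod_{u\in Y}(1-\varphi_u^k).$$
On $[1-e,1)$ we have $\log(1-\varphi)\le-\varphi-\varphi^2/5$. So (8) gives $\max(L_0,L_1)\ge-27K$ for all $T,Y$, where
$$L_k=\sum_{u\in T}e^{-h}\varphi_u^k-\sum_{u\in Y}\big(\varphi_u^k+(\varphi_u^k)^2/5\big).$$

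Extend $L_0$ and $L_1$ linearly to fractional assignments of each sensor to $T$, to $Y$, or to neither. These assignments form a product of triangles. Those with prescribed values of $(L_0,L_1)$ form a polytope, and at a vertex of this polytope at most two sensors are fractional. Each summand above has absolute value at most 2, so assigning these sensors to neither set changes each $L_k$ by at most 4. Hence $\max(L_0,L_1)\ge-K_1$ for all fractional assignments, where $K_1=31K$.

By the minimax theorem, there is a $t=t(Z)\in[0,1]$ such that $(1-t)L_0+tL_1\ge-K_1$ for all $T,Y$. Put
$$\bar\varphi_u=(1-t)\varphi_u^0+t\varphi_u^1,\qquad\psi_u=(1-t)(\varphi_u^0)^2+t(\varphi_u^1)^2 .$$
The choice $T=\{\bar\varphi_u<0\}$, $Y=\emptyset$ bounds the sum of the negative parts of $\bar\varphi_u$ by $3K_1$. The choice $T=\emptyset$, $Y=\{\bar\varphi_u>0\}$ bounds the sum of the positive parts by $K_1$. Taking finally $Y=U$, we obtain
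$$\sum_u|\bar\varphi_u|\le4K_1,\qquad\sum_u\psi_u\le20K_1\qquad\text{for every }Z\text{ with }|Z|\le m.\tag{9}$$

**Step 3: many sensors have concentrated weights.** If $K_1\ge n/10^5$ the theorem follows, since $S\le M$. So assume $K_1<n/10^5$.

Let $W_0$ consist of the $m$ controls with the fewest neighbors in $U$. Each has at most $2M/n$ such neighbors, because $m\le n/2$. At most $Mm/n$ edges join $W_0$ to $U$. So at least $n/2$ sensors have at most
$$d=2Mm/n^2\in[4,\,8M/S]$$
neighbors in $W_0$.

Take three nested sets $Z\subseteq W_0$ of sizes $0$, $m/2$ and $m$. For each, (9) provides a $k$ with $\sum_u(\varphi_u^k)^2\le40K_1$. If $|a_u^k-h|>1/16$, then $|\varphi_u^k|>1/17$. So this occurs for at most $40\cdot17^2K_1\le n/8$ sensors.

Two of the three sets share the same $k$, and their values of $h$ differ by at least $1/2$. Subtracting their values of $a_u^k$ shows that $\lambda(u,W_0)\ge3/8$ for all but $n/4$ sensors. Put $\varepsilon=1/(16\sqrt d)$. By Cauchy-Schwarz, at least $n/4$ sensors satisfy
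$$\sum_{w\in W_0}\lambda_{uw}^2\ge(4\varepsilon)^2.\tag{10}$$

**Step 4: a random bipartition.** Split $W_0$ into $Z$ and $Z'$ by independent fair signs, and put $\Delta_u=\lambda(u,Z)-\lambda(u,Z')$. This variable is symmetric, and $\mathbb E\Delta_u^4\le3(\mathbb E\Delta_u^2)^2$. For a sensor satisfying (10), the Paley-Zygmund inequality gives $\Pr(\Delta_u\ge2\varepsilon)\ge3/32$.

The number of sensors with $\Delta_u\ge2\varepsilon$ therefore has mean at least $3n/128$. To bound its variance, expand its $n$ indicators as multilinear polynomials in the signs. Each nonconstant monomial occurs in at most $2M/n$ of them. By Cauchy-Schwarz, the variance is at most $(2M/n)(n/4)=M/2$. The same bounds hold for the number with $\Delta_u\le-2\varepsilon$.

Further, $h(Z)-h(Z')$ has mean zero and variance $1/m$, and $1/(m\varepsilon^2)=512M/n^2$. For small $c$, Chebyshev's inequality now gives a split such that $|h(Z)-h(Z')|\le\varepsilon$ and both counts are at least $n/100$.

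Exchanging $Z$ and $Z'$ if necessary, assume $t(Z)\ge t(Z')$. We have
$$1-\bar\varphi_u=e^{h-a_u^0}\,(1-t+te^{-\lambda_{u*}}),$$
and the last factor is nonincreasing in $t$. So every sensor with $\Delta_u\ge2\varepsilon$ satisfies $1-\bar\varphi_u(Z)\le e^{-\varepsilon}(1-\bar\varphi_u(Z'))$. This implies
$$|\bar\varphi_u(Z)|+|\bar\varphi_u(Z')|\ge1-e^{-\varepsilon}\ge\varepsilon/2 .$$
Summing and using (9), we get $8K_1\ge n\varepsilon/200$. Hence $\log(8\tau)=\Omega(n/\sqrt d)=\Omega(N\sqrt{S/M})$. ∎

For $S=N$ and large $N$, the threshold rule of [4] deletes every sensor-control edge of the dense graph. At most $N$ edges remain, so the relaxation time rises from $O(N^5)$ to $e^{\Omega(N)}$.

The same posterior separates fixed from redrawn graphs. With $M=N^2/\log N$, every fixed graph needs time $\exp(\Omega(\sqrt{N\log N}))$, while Theorem 1(b) gives polynomial time.

## 6 A lower bound for redrawn graphs

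A zero-field Ising ferromagnet is a posterior on two labels of the form
$$p(x)\propto\exp\Big(-\sum_{\{u,v\}}\beta_{uv}\mathbf 1(x_u\ne x_v)\Big),\qquad\beta\ge0 .$$
The SW choice of weights is $\lambda=\beta$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $N\le M\le N^2$, some zero-field Ising ferromagnet on $N$ vertices has the following properties.*

*(a) The plain sampler with $\lambda=\beta$ has $\sum_eq_e\le N$ and relaxation time $O(N^2)$.*

*(b) Every fixed or redrawn $M$-edge sampler has relaxation time at least*
$$c\,\exp\left(\frac{cN^2}{M\log(eN^2/M)}\right).$$

### 6.1 The ferromagnet

Put $\alpha=1/800$. We use small absolute constants $\gamma$ and $\varepsilon$ and a large absolute constant $\kappa$, chosen in this order. Let
$$D=\lceil\kappa(M/N)\log(eN^2/M)\rceil,\qquad b=\lfloor N/(3D)\rfloor,\qquad n=bD,\qquad J=\lfloor\gamma D\rfloor .$$
If $b=0$, the exponent in (b) is bounded, and $\beta=0$ proves the theorem for small $c$. So assume $b\ge1$. Then $N/6\le n\le N/3$, and for large $\kappa$,
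$$J\ge\gamma D/2,\qquad M\log(eN^2/M)\le\alpha nJ/4.\tag{11}$$

Take an anchor $o$ and $b$ disjoint *blocks*. Block $i$ has a set $U_i$ of $D$ sensors and a set $W_i$ of $D$ controls. Couple the anchor to every sensor and control with strength 4. For $u\in U_i$ and $w\in W_i$, put $\beta_{uw}=\xi_{uw}/D$, where $\xi_{uw}\in[0,1]$ is chosen below. All other couplings vanish. A blank vertex, if present, is one more uncoupled spin.

*Proof of Theorem 3(a).* We have $\sum_eq_e\le3n\le N$, and $F(\mu)=F(\bar\mu)$ for every move.

Condition on $x_o$. Changing a spin $w$ changes the conditional law of a spin $u$ by at most $\beta_{uw}/2$ in total variation, and these bounds sum to at most $1/2$ at each vertex. Under this Dobrushin condition, the variance of any function is at most twice the sum of its expected single-site conditional variances [15, Theorems 13.1 and 14.6]. A move of one vertex other than $o$ has $Q_\beta\ge e^{-5}p(A)$. Hence $\mathbb E\,\mathrm{Var}(f\mid x_o)\le2e^5\mathcal D(f)$.

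The moves that take the anchor from label 1 to label 2, weighted by $2Q_\beta$, form a coupling of the two conditional laws. So $\mathrm{Var}\,\mathbb E(f\mid x_o)\le\mathcal D(f)/2$. Now apply Lemma 1. ∎

### 6.2 A sparse graph can match few clusters

Given weights $\lambda$, a set $C\ni o$ and a vertex $v\notin C$, put
$$\delta_v(C)=\beta(v,C)-\lambda(v,C).$$
Consider a list $C_1,C_2,\dots$ of sets containing $o$. We say that $C_j$ is *new in block $i$* if the indicator vector of $C_j\cap W_i$ has Euclidean distance at least $\gamma\sqrt D$ from the span of the earlier such vectors. A sensor $u\in U_i$ is a *hit* of $C_j$ if $C_j$ is new in block $i$, $u\notin C_j$, and $|\delta_u(C_j)|\le\varepsilon/\sqrt D$.

**Lemma 4.** *There is a choice of $\xi$ such that, for all weights $\lambda$ with at most $M$ edges, no list of $J$ sets has at least $\alpha n$ hits for each of its members.*

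*Proof.* Take the $\xi_{uw}$ independent and uniform on $[0,1]$. Fix the edge set of $\lambda$, the list, and a collection of at least $\alpha nJ$ pairs $(j,u)$ that are to be hits. There are at most $(eN^2/M)^M\,2^{8nJ}$ choices. Newness and membership in $C_j$ do not depend on $\xi$, so we may assume that the chosen pairs meet those two conditions.

Consider a sensor $u\in U_i$ that has degree $d$ and is to be hit $k$ times. We claim that suitable weights at $u$ exist with probability at most
$$e^D(50/\gamma)^k\varepsilon^{k-d}.\tag{12}$$
This is trivial for $k\le d$, so let $k>d$.

Let $H$ be the $k\times D$ matrix whose rows are the $k$ indicator vectors of $C_j\cap W_i$, divided by $\sqrt D$. As the weights vary, the vector of the $k$ values $\lambda(u,C_j)$ stays in a fixed subspace of dimension $d$. So $H\xi_u$ must lie within distance $\varepsilon\sqrt k$ of a fixed affine subspace of dimension $d$. Let $P$ project onto the orthogonal complement of its direction space. Then $PH\xi_u$ must lie in a fixed ball of radius $\varepsilon\sqrt k$ in $\mathbb R^{k-d}$. The volume of this ball is at most
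$$\int_{\mathbb R^{k-d}}e^{\pi(k-|z|^2/\varepsilon^2)}\,dz=e^{\pi k}\varepsilon^{k-d}.$$

By newness and Gram-Schmidt, the singular values of $H$ have product at least $\gamma^k$. Their squares sum to at most $k$, so the largest $d$ have product at most $e^{k/2}\le2^k$. By interlacing, the $k-d$ singular values of $PH$ have product at least $(\gamma/2)^k$.

The density of $\xi_u$ is at most $e^D$ times the Gaussian density $\exp(-\pi|\xi_u-\frac12\mathbf 1|^2)$. Under that Gaussian, $PH\xi_u$ has density at most $(2/\gamma)^k$. Since $2e^\pi<50$, this proves (12).

The vectors $\xi_u$ are independent, and the degrees sum to at most $2M\le\alpha nJ/2$. By (11), (12) and the union bound, the lemma's conclusion fails with probability at most
$$\big(2^8\,e^{\alpha/4+2/\gamma}\,(50/\gamma)\,\varepsilon^{\alpha/2}\big)^{nJ}.$$
This is less than 1 for small $\varepsilon$. ∎

### 6.3 The anchor rarely changes its label

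*Proof of Theorem 3(b).* Fix $\xi$ as in Lemma 4, and let $\lambda$ have at most $M$ edges. We bound the sum of $Q_\lambda$ over the moves that take the anchor from label 1 to label 2. These moves correspond to the partitions $(X,C,Y)$ of all the vertices with $o\in C$.

Build a list by appending sets with at least $\alpha n$ hits for as long as possible. By Lemma 4, it stops before reaching length $J$. Let $\mathcal L_i$ be the resulting span in block $i$, of dimension at most $\gamma D$. Relative to this list, every set $C\ni o$ has fewer than $\alpha n$ hits.

**Step 1: a typical cluster is new in many blocks.** Call a subset of $W_i$ *old* if its indicator has distance less than $\gamma\sqrt D$ from $\mathcal L_i$. Cover the ball of radius $\sqrt D$ in $\mathcal L_i$ by at most $(3/\gamma)^{\gamma D}$ balls of radius $\gamma\sqrt D$. Each old indicator is within $2\gamma\sqrt D$ of a center, and two that share a center differ in at most $16\gamma^2D$ coordinates. For small $\gamma$, the number of old sets is therefore at most
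$$(3/\gamma)^{\gamma D}\sum_{j\le16\gamma^2D}\binom Dj\le e^{D/1000}.$$

Call a set $Y$ *regular in block $i$* if $|Y\cap W_i|\le D/4$, if $|Y\cap U_i|\ge D/200$, and if $Y$ meets every old subset of $W_i$ of size at least $D/2$. Call $Y$ *bad* if it is irregular in at least $b/4$ blocks.

Consider, under $p$, the set of vertices that disagree with the anchor. It is independent of $x_o$, and its intersections with the blocks are independent. Given all other spins, a sensor or control belongs to it with probability between $1/150$ and $1/20$. It therefore misses a given set of at least $D/2$ controls with probability at most $e^{-D/300}$.

By a union bound over the old sets and by binomial tail bounds, this set is irregular in a given block with probability at most $1/100$, for large $\kappa$. So it is bad with probability at most $2^b100^{-b/4}\le(2/3)^b$.

In our moves, $Y$ is the disagreeing set of $A$, and $X$ is that of $B$. For fixed $A$, the values $F(\mu)$ sum to $p(A)$. For fixed $B$, the values $F(\bar\mu)$ sum to $p(B)$. So the moves with $X$ or $Y$ bad contribute at most $(2/3)^b$.

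For any other move, $X$ and $Y$ are both regular in at least $b/2$ blocks. In each such block, $C\cap W_i$ has at least $D/2$ elements and misses $Y$, so $C$ is new there. These blocks contain at least $2\alpha n$ sensors outside $C$, and fewer than $\alpha n$ of them are hits. Hence
$$|\delta_u(C)|>\varepsilon/\sqrt D\quad\text{for at least }\alpha n\text{ sensors }u\notin C.\tag{13}$$

**Step 2: such clusters are rarely moved.** Fix a set $C$ that satisfies (13). Put $\sigma_v=1$ on $X$ and $\sigma_v=-1$ on $Y$. Directly from the definitions,
$$\sqrt{F(\mu)F(\bar\mu)}\propto e^{-\beta(X,Y)},\qquad F(\mu)=\sqrt{F(\mu)F(\bar\mu)}\;e^{I},\qquad I=\frac12\sum_{v\notin C}\sigma_v\delta_v(C).$$
The constant of proportionality does not depend on the split $(X,Y)$. Let $\langle\cdot\rangle$ denote expectation in the zero-field Ising model on the complement of $C$. Then
$$\sum_{X,Y}Q_\lambda(\mu)\le\sum_{X,Y}\sqrt{F(\mu)F(\bar\mu)}=\frac{1}{\langle e^I\rangle}\sum_{X,Y}F(\mu).\tag{14}$$

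In that model, condition on all spins other than the sensors. The sensors become independent, each in a field $g$ with $|g|\le1/2$. The second derivative of $\log\cosh$ is positive, and it exceeds $2/5$ on $[-1,1]$. So for every real $a$,
$$\log\frac{\cosh(g+a)}{\cosh g}\ge a\tanh g+\frac15\min\{|a|,1/2\}^2 .$$
Apply this to each sensor with $a=\delta_u(C)/2$, and let $\bar I$ be the conditional mean of $I$. By (13),
$$\langle e^I\rangle\ge e^{\alpha\varepsilon^2b/20}\langle e^{\bar I}\rangle\ge e^{\alpha\varepsilon^2b/20}.$$
The last step is Jensen's inequality, since $\langle\bar I\rangle=0$ by spin symmetry.

Sum (14) over these sets $C$ and add the contribution from Step 1. For every $\lambda$ with at most $M$ edges, the total is at most
$$(2/3)^b+e^{-\alpha\varepsilon^2b/20}.$$
The same bound holds after averaging over $\lambda$. Apply (1) to $\mathcal A=\{x_o=1\}$, which has probability $1/2$, and use $b\ge N/(6D)$. ∎

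## 7 Discussion

The lower bounds were stated for labelings, but they carry over to the partition space of [4]. Add one reference vertex per label, and give probability zero to a partition unless each part contains exactly one reference vertex. A move that changes the encoded labeling cannot carry a reference vertex, and edges at these vertices only decrease $Q_\lambda$. The blank vertex either has a label or sits alone and plays no role. So the bounds on $\sum Q_\lambda$ grow by at most a factor of two.

Our bounds concern the number of edges, which need not be the cost of a step. For long-range Ising models, clusters can be generated without visiting every edge [10]. Theorem 3 shows that this can be exponentially better than pruning first and correcting with the cut ratio of the pruned graph.

The examples are worst cases, and they do not show that the threshold of [4] harms the experiments reported there. Graphs chosen as a function of the current state also lie outside our lower bounds.

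Three questions remain open. The first is whether the logarithm in Theorem 3 can be removed. The second is the exact cost of redrawn graphs when $S$ is much larger than $N$. The third is whether the larger exponent of Theorem 2 can occur for a zero-field ferromagnet.

## References

[1] N. Alon, "On the edge-expansion of graphs", *Combinatorics, Probability and Computing*, 6, 1997.

[2] A. Andoni, R. Krauthgamer and D. P. Woodruff, "The sketching complexity of graph cuts", arXiv:1403.7058, 2014.

[3] N. Bansal, O. Svensson and L. Trevisan, "New notions and constructions of sparsification for graphs and hypergraphs", *Proc. FOCS*, 2019.

[4] A. Barbu and S.-C. Zhu, "Stochastic graph partition: generalizing the Swendsen-Wang method", UCLA, 2003.

[5] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers", *SIAM J. Computing*, 41, 2012.

[6] A. A. Benczúr and D. R. Karger, "Approximating s-t minimum cuts in $\tilde O(n^2)$ time", *Proc. STOC*, 1996.

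[7] C. Borgs, J. T. Chayes and P. Tetali, "Tight bounds for mixing of the Swendsen-Wang algorithm at the Potts transition point", *Probability Theory and Related Fields*, 152, 2012.

[8] C. Carlson, A. Kolla, N. Srivastava and L. Trevisan, "Optimal lower bounds for sketching graph cuts", arXiv:1712.10261.

[9] W. Feller, "Diffusion processes in genetics", *Proc. Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

[10] K. Fukui and S. Todo, "Order-N cluster Monte Carlo method for spin systems with long-range interactions", *J. Computational Physics*, 228, 2009.

[11] R. Gheissari, E. Lubetzky and Y. Peres, "Exponentially slow mixing in the mean-field Swendsen-Wang dynamics", arXiv:1702.05797, 2017.

[12] V. K. Gore and M. R. Jerrum, "The Swendsen-Wang process does not always mix rapidly", *J. Statistical Physics*, 97, 1999.

[13] H. Guo and M. Jerrum, "Random cluster dynamics for the Ising model is rapidly mixing", *Annals of Applied Probability*, 28, 2018.

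[14] D. M. Higdon, "Auxiliary variable methods for Markov chain Monte Carlo with applications", *J. American Statistical Association*, 93, 1998.

[15] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd edition, American Mathematical Society, 2017.

[16] F. Niedermayer, "General cluster updating method for Monte Carlo simulations", *Physical Review Letters*, 61, 1988.

[17] P. Parchas, N. Papailiou, D. Papadias and F. Bonchi, "Uncertain graph sparsification", arXiv:1611.04308, 2016.

[18] R. H. Swendsen and J.-S. Wang, "Nonuniversal critical dynamics in Monte Carlo simulations", *Physical Review Letters*, 58, 1987.

[19] R. Zhang, A. F. Cooper and C. De Sa, "Asymptotically optimal exact minibatch Metropolis-Hastings", *Proc. NeurIPS*, 2020.
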